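# A strict hierarchy for multi-step learning by uniform convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-step learner reaches its final task through intermediate ones. We ask how its data requirements depend on the number of steps. A step may estimate the means of any class of bounded functions with bounded distribution-free Rademacher complexity. The class may be infinite, and computation and memory are unlimited, but the learner sees the data only through such estimates.

For a family of very high-dimensional group-invariant models, we determine within a factor of 10 the effective sample size needed by $r$ steps. It is multiplicative in the orders of the factor groups for one step and additive for one step per factor. A variant gives, for every $r$, a model learnable in $r+1$ steps of VC dimension 1 but not in $r$ steps of any finite complexity and size.

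The method also applies to two standard problems. Two separated clusters in $\ell_\infty^n$ are learnable from one labeled example, yet not by steps whose complexity and total size are independent of $n$. Convex Lipschitz learning to accuracy $\epsilon$, with dimension-free complexity and size polynomial in $1/\epsilon$, takes $1/\epsilon$ steps up to a logarithmic factor.

## 1 Introduction

In the classical account of learning, one fixes a class of hypotheses, shows that their empirical risks converge uniformly, and selects a hypothesis of low estimated risk. Many learners repeat this procedure, choosing each class in the light of the previous outcome. Semi-supervised learning with a compatibility function (Balcan and Blum, 2005) and layer-by-layer learning of invariant features (Poggio et al., 2012) follow this pattern.

Fraser (2016) studied such strategies for a joint statistical model $\mathcal P$ on $X\times Y$, asking when a learning problem should be factored into steps. She separated learners with and without oracle access to a representation. She also gave an example in which invariance under successive factors of a group makes the complexity additive rather than multiplicative. Göpfert et al. (2019) later separated supervised from semi-supervised rates using finitely many unlabeled examples.

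In these comparisons the stronger learner has extra information. They do not say whether the *number of steps* matters when every learner has the same source of data and pays for all of it. That question needs a definition of a step, since any sequence of algorithms is itself an algorithm.

In this paper a step is one application of uniform convergence, to a class of the learner's choice. We obtain four results.

1. For a family of group-invariant models, a formula gives the cost of learning in $r$ steps, within a factor of 10, once the dimension is large enough (Theorem 3).
2. Each additional step makes new models learnable. So does each increase in the number of examples that a statistic may compare (Corollary 7).
3. A form of the cluster assumption, learnable from one labeled example, has no dimension-free factorization into steps on single examples (Theorem 10).
4. For high-dimensional convex Lipschitz learning at polynomial cost, accelerated gradient descent on smoothed losses uses the fewest steps possible, up to a logarithm (Theorem 11).

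All four rest on one lemma. If an example consists of many independent blocks, a step cannot notice that a typical block has been frozen at a single random value.

Our framework extends the statistical query model of Kearns (1998), where a round consists of finitely many queries. Adaptivity is known to help in that model (Kasiviswanathan et al., 2011), including for convex learning (Dagan and Feldman, 2020). The closest hierarchy is that of Joseph et al. (2020), who separate $r$ from $r+1$ rounds of locally private protocols by pointer chasing (Nisan and Wigderson, 1993). We also use pointers, but communication bounds do not apply to our steps. For instance, the class of singletons has VC dimension 1 and reveals every heavy atom of a distribution, however long its description.

Failures of a single application of uniform convergence are known for convex learning (Shalev-Shwartz et al., 2010; Feldman, 2016) and for partial concepts (Alon et al., 2021). Our bounds allow arbitrary auxiliary classes, chosen adaptively. Work on the advantage of depth in neural networks (Dandi et al., 2025; Ren et al., 2026) concerns particular architectures, which we do not restrict.

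## 2 Setup

Let $Y=\{-1,1\}$ and $Z=X\times Y$. The true distribution $p$ belongs to a known model $\mathcal P$ on $Z$. Labels are noise-free, $y=f_p(x)$, and the loss is 0/1, except in the application to convex learning. We write $C$ for sufficiently large absolute constants.

**Definition 1.** *A class $\mathcal F$ of $[0,1]$-valued functions has **capacity** at most $d\ge1$ if, for all $s$ and all points $z_1,\dots,z_s$ of its domain,*
$$E_\sigma\sup_{f\in\mathcal F}\Big|\sum_{l=1}^s\sigma_l f(z_l)\Big|\le\sqrt{ds},$$
*where the $\sigma_l$ are independent uniform signs. In a **step** of **arity** $q$ and **size** $m\ge 1$, the learner names a class $\mathcal F$ on $Z^q$. It receives an answer $\alpha:\mathcal F\to\mathbb R$ satisfying*
$$|\alpha(f)-Ef|\le\sqrt{Ef/m}+1/m\qquad\text{for all }f\in\mathcal F,\tag{1}$$
*where the mean is over $q$ independent examples from $p$.*

*An **$r$-step learner** of capacity $d$ and total size $m$ makes, on every run, at most $r$ steps of capacity at most $d$, whose sizes satisfy $\sum_j m_j\le m$. Each step may depend on earlier answers and private coins. The output is an arbitrary classifier. The **risk** is the supremum of its expected error over $p\in\mathcal P$ and all ways of answering subject to (1).*

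The arity is 1 unless stated otherwise. Higher arity accommodates compatibility functions on pairs or tuples, as in graph-based methods.

**Remark 2** (Steps and samples). *An indicator class of VC dimension $V\ge1$ has capacity $O(V)$. Its empirical means on $O(m(V\log 2m+\log(1/\delta)))$ observations satisfy (1) with probability $1-\delta$ (see Boucheron et al., 2005). Size is thus an effective sample size, as in the VSTAT oracle of Feldman et al. (2017). Unit balls of bounded kernels also have bounded capacity.*

*Our lower bounds hold even if the right side of (1) is replaced by $1/m$. They therefore cover any pipeline of risk minimizations over such classes that relies only on each result being within $2/m$ of optimal.*

### 2.1 Underlying structure

Fix nontrivial finite groups $G_1,\dots,G_k$, integers $h\ge 1$ and $N=2^s$, and a probability distribution $\nu$ on subsets of $[k]=\{1,\dots,k\}$. Let $A=\mathbb Z_N^h$, and call the $h$ coordinates of an element its *digits*. Consider the tree whose nodes at level $i$ are the words in $A^{i-1}$, with leaves at level $k+1$.

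Each node $v$ at a level $i\le k$ is a part of an object. An unknown map $\theta_v:G_i\to A$ gives its appearance in each pose. The appearance $\theta_v(e)$ in the identity pose is the *pointer* of $v$. Following pointers from the root gives the *path*
$$v_1=\text{root},\qquad v_{i+1}=v_i\,\theta_{v_i}(e).$$

To generate an example, draw independently

- a set $L\sim\nu$ of available levels,
- a uniform pose $g_v\in G_i$ for each node $v$ at each level $i\le k$,
- a uniform sign $\xi_u$ for each leaf $u$.

The input $x$ records $L$, all the signs, and the pairs $(g_v,\theta_v(g_v))$ for nodes at levels in $L$. The label is $y=\xi_{v_{k+1}}$. Varying $\theta$ gives a model $\mathcal P_N$.

Each distribution in $\mathcal P_N$ is invariant under an unknown action of $G=G_1\times\dots\times G_k$. An element $g'\in G_i$ acts on the pair at each node $v$ of level $i$ by
$$(g,a)\mapsto\big(g'g,\ a-\theta_v(g)+\theta_v(g'g)\big).$$
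The orbit map $t_v(g,a)=a-\theta_v(g)+\theta_v(e)$ equals the pointer on the support. So the invariant feature for one factor tells which part matters for the next. The action is modeled on Fraser's array of sticks. The use of an unknown coordinate as the label follows Dudley et al. (1994).

### 2.2 Learning rates

The pointer of $v$ is *visible* in a $q$-tuple of examples if, in at least one of them, its level is available and $g_v=e$. For an interval $I\subset[k]$, let $\gamma(I)$ be the probability that all pointers on the path at levels in $I$ are visible. This does not depend on $\theta$. Put
$$\Gamma_r=\min\sum_I\frac1{\gamma(I)}\ \in[1,\infty],\tag{2}$$
where the minimum is over partitions of $[k]$ into at most $r$ intervals.

## 3 Main Result

One way to learn $\mathcal P_N$ is to cross one interval of levels per step. We show that no other choice of intermediate tasks does substantially better.

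**Theorem 3.** *Fix the arity $q$ and let $r<h$.*

1. *If $\Gamma_r<\infty$, there is an $r$-step learner for $\mathcal P_N$ with total size $5\Gamma_r$ and risk $0$. Its classes have VC dimension 1 and ignore the labels.*
2. *Every $r$-step learner of capacity $d$ and total size $m\le\Gamma_r/2$ has risk greater than $1/5$, provided*
$$\log N\ge C\,4^q\,d\,m^2\log^2(2kh).$$

**Remark 4.** *Some condition on $N$ is necessary. If every $\gamma(\{i\})$ is positive, one step of capacity $O(kh\log N)$ and size $5\max_i1/\gamma(\{i\})$ reads all pointers in the tree. With the other parameters fixed, the threshold $d\asymp\log N$ is therefore of the right order. The inputs of $\mathcal P_N$ are correspondingly very long.*

We begin with the lemma on frozen blocks. Indexing the blocks by sign vectors is the device Assouad (1983) used for dual VC dimension.

**Lemma 5.** *Let $\omega_1,\dots,\omega_N$ be independent finite-valued random variables, where $N=2^s$. If a class $\mathcal F$ of functions of $\omega=(\omega_1,\dots,\omega_N)$ has capacity at most $d$, then*
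$$\frac1N\sum_{a=1}^N E\sup_{f\in\mathcal F}\big|E[f\mid\omega_a]-Ef\big|\le\eta:=5\sqrt{d/s}.$$

*Proof.* Passing to the closure of $\mathcal F$, we may assume that suprema are attained. Index the variables by $\sigma\in\{-1,1\}^s$, and let $\Delta_\sigma\le1$ be the corresponding summand. Draw independent copies $\omega^+,\omega^-$ of $\omega$ and form the $s$ points
$$z_l=\big(\omega_\sigma^{\sigma_l}\big)_\sigma,\qquad l=1,\dots,s.$$

For each $\sigma$, choose a function $f_\sigma$ and a sign $e_\sigma$, depending only on $\omega^+_\sigma$, that maximize $e_\sigma\big(E[f_\sigma\mid\omega_\sigma=\omega_\sigma^+]-\bar f_\sigma\big)$. Here $\bar f$ denotes the mean of the function $f$.

Condition on $\omega_\sigma^+$. If $\sigma_l=-1$, then $z_l$ has the law of $\omega$. If $\sigma_l=1$, it has the law of $\omega$ given $\omega_\sigma=\omega_\sigma^+$. With $S_\sigma=\sum_l\sigma_l$, it follows that
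$$\frac{s+S_\sigma}{2}\,\Delta_\sigma=E\Big[e_\sigma\sum_l\sigma_l\big(f_\sigma(z_l)-\bar f_\sigma\big)\Big]\le E\sup_f\Big|\sum_l\sigma_lf(z_l)\Big|+|S_\sigma|.$$
The same points $z_l$ serve for every $\sigma$. Averaging over $\sigma$ gives $\frac s2\cdot\frac1N\sum_\sigma\Delta_\sigma\le\sqrt{ds}+\frac32\sqrt s$, which proves the claim. $\square$

We state the lower bound in a form that also covers the applications. A *table* $T$ consists of finite-valued *entries* attached to nodes: the $h$ digits of each pointer, and at most three further entries at each leaf. It determines a path as before.

Let a *context* $c$ and *poses* $\omega_v$, one per node, be independent finite-valued random variables whose laws do not depend on $T$. We make three assumptions.

- **(A1)** The pair $(c,\omega_v)$ decides which entries of $v$ are visible, and the digits of a pointer are visible together. The observation $z(T,c,\omega)$ depends on $T$ only through visible entries. The probabilities $\gamma(I)$ are the same for all paths.
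- **(A2)** Each entry is *occluded* with probability at least $\kappa$. This means that the pose of its node makes it invisible in every context.
- **(A3)** The true means are $P_Tf=E[\psi(c,\omega_{v_{k+1}})f(z(T,c,\omega))]$, where $0\le\psi\le\beta$ and $E[\psi(c,\omega_u)\mid c]=1$ for every leaf $u$.

Write $P_T^0f$ for the same mean with $\psi$ replaced by 1.

**Proposition 6.** *Assume (A1)–(A3). Consider an $r$-step learner of capacity $d$ and total size $m\le\Gamma_r/2$, where $r<h$ and*
$$s\ge C\,d\,m^2\big(\beta+\kappa^{-1}\log(2kh)\big)^2.$$
*One can jointly construct a uniformly random table $T$, a simulated run of the learner, a set $U$ of entries and a $\sigma$-field $\mathcal H$ with the following properties.*

*(a) The run, the set $U$ and the entries outside $U$ are $\mathcal H$-measurable. Given $\mathcal H$, the entries in $U$ are independent and uniform.*

*(b) With probability at least $0.98$, the answer at every step $j$ is uniformly within $1/m_j$ of $P_T$, and $U$ contains both the last digit of the pointer of $v_k$ and all entries of $v_{k+1}$.*

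*Proof.* The argument has four parts.

**1. The answers.** We maintain $U_j$ and $\mathcal H_j$ satisfying (a) after $j$ steps, together with a level $a_j$. Initially $U_0$ contains all entries, $\mathcal H_0$ is generated by the learner's coins, and $a_0=1$.

At step $j$, the class $\mathcal F$ and the size $m_j$ are $\mathcal H_{j-1}$-measurable. Let $a_j\ge a_{j-1}$ be the first level such that
$$\gamma(I)\le\frac1{2m_j},\qquad I=[a_{j-1},a_j].\tag{3}$$
Such a level $a_j\le k$ exists. Otherwise the nonempty intervals among $[a_0,a_1-1],\dots,[a_{j-2},a_{j-1}-1],[a_{j-1},k]$ would give a sum in (2) smaller than $2m\le\Gamma_r$.

For $i\in I$, divide the strict descendants of $v_i$ into $N$ *blocks*, according to the $j$th digit of the letter that follows $v_i$. Let $B_i$ be the block containing $v_{i+1}$. Let $R_j$ consist of all entries of nodes in $B_{a_j}$, together with digits $j+1,\dots,h$ of the pointer of $v_{a_j}$.

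The set $R_j$ is determined by entries outside it, namely the earlier pointers on the path and digit $j$ at $v_{a_j}$. Put $V=U_{j-1}\cap R_j$. Given $\mathcal H_{j-1}$, $R_j$ and the entries outside $V$, the entries in $V$ are therefore independent and uniform.

Let $K=\lceil\kappa^{-1}\log(100r(kh+3))\rceil$, and draw fresh independent pose vectors $\omega^1,\dots,\omega^K$. Start from $T^0=T$. Obtain $T^l$ from $T^{l-1}$ by resampling uniformly each entry of $V$ that $\omega^l$ occludes. Answer with
$$\alpha(f)=P^0_{T^K}f.$$

Let $U_j$ be the set of entries resampled at least once. Form $\mathcal H_j$ by adjoining $R_j$, the pose vectors, the resampled values and the entries of $T$ outside $U_j$. These determine $T^K$ and leave the original entries in $U_j$ uniform, so (a) persists.

Resampling also preserves the conditional law of the table. Consequently:

(∗) Given $\mathcal H_{j-1}$, each of the pairs $(T^{l-1},\omega^l)$ and $(T^l,\omega^l)$ has the law of $(T,\omega')$, where $\omega'$ is an independent pose vector.

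**2. The path stays hidden.** The path of $T$ carries at most $kh+3$ entries, and the fresh pose vectors are independent of $T$. Except with probability $r(kh+3)e^{-\kappa K}\le0.01$, each of these entries is occluded by at least one $\omega^l$ at every step. Call this event $\mathcal O$.

On $\mathcal O$, an entry of the path lies in $U_j$ whenever it lies in $R_1\cap\dots\cap R_j$. In particular, $U_{j-1}$ contains digit $j$ of the pointer of $v_i$ for every $i\in I$. Since $h>r$, the final set $U$ contains the entries listed in (b).

**3. Freezing a block.** Fix the step $j$. For $i\in I$, let $E_i$ be the event, concerning $(c,\omega)$, that $i$ is the first level of $I$ whose pointer on the path is invisible. These events are disjoint, and their union has probability $1-\gamma(I)$. Let $\chi_i$ indicate that digit $j$ at $v_i$ belongs to $U_{j-1}$. The objects $E_i$, $B_i$ and $\chi_i$ depend on the table, but they are the same for $T^0,\dots,T^K$.

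For a table $S$ and a pose vector $\omega'$, define
$$\Phi_i(S,\omega';c,f)=E\big[1_{E_i}f(z(S,c,\omega))\ \big|\ c,\ \omega_{B_i}=\omega'_{B_i}\big],$$
$$D(S,\omega')=\sum_{i\in I}\chi_i\,E_c\sup_{f\in\mathcal F}\Big|\Phi_i(S,\omega';c,f)-E\big[1_{E_i}f(z(S,c,\omega))\mid c\big]\Big|.$$
We claim that
$$E[D(T,\omega')\mid\mathcal H_{j-1}]\le\eta.\tag{4}$$

To bound the $i$th term, condition on $v_i$ and on all entries other than digit $j$ of its pointer. Call that digit $J$. If $\chi_i=1$, then $J$ is uniform.

By Jensen's inequality, we can only increase the term by also fixing, outside the supremum, the poses of all nodes that are not strict descendants of $v_i$. Together with $c$, these determine whether $E_i$ occurs. On $E_i$ the observation does not depend on $J$. So $\mathcal F$ induces a fixed class, of capacity at most $d$, on the poses of the $N$ independent blocks, and $J$ selects one block uniformly. Lemma 5 bounds the term by $\eta\Pr(E_i)$. Summing over $i$ proves (4).

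**4. Accuracy.** The tables $T^{l-1}$ and $T^l$ differ only in entries of $R_j$ that $\omega^l$ occludes. Those attached to $B_i$ are invisible when $\omega_{B_i}=\omega^l_{B_i}$. If $i<a_j$ there are no others. If $i=a_j$ the others are digits at $v_i$, which are invisible on $E_i$. Hence
$$\Phi_i(T^{l-1},\omega^l;c,f)=\Phi_i(T^l,\omega^l;c,f).$$
On $\mathcal O$ all $\chi_i$ equal 1. The contributions of $\bigcup_iE_i$ to $P^0_{T^{l-1}}f$ and to $P^0_{T^l}f$ then differ by at most $D(T^{l-1},\omega^l)+D(T^l,\omega^l)$.

Next, the leaf $v_{k+1}$ lies in every $B_i$. Conditioning on $(c,\omega_{B_i})$ and using (A3), the contributions of $\bigcup_iE_i$ to $P_Tf$ and to $P^0_Tf$ differ by at most $\beta E_{\omega'}D(T,\omega')$. The complement of this union contributes a number in $[0,\gamma(I)]$ to each of $P_Tf$ and $\alpha(f)$. Thus, on $\mathcal O$,
$$\sup_f|\alpha(f)-P_Tf|\le\gamma(I)+W_j,$$
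where
$$W_j=\beta E_{\omega'}D(T,\omega')+\sum_{l=1}^K\big(D(T^{l-1},\omega^l)+D(T^l,\omega^l)\big).$$

By (∗) and (4), $E[W_j\mid\mathcal H_{j-1}]\le(2K+\beta)\eta$. By Markov's inequality, the probability that $W_j>1/(2m_j)$ for some $j$ is at most $2m(2K+\beta)\eta$. This is at most $0.01$ by the assumption on $s$. Together with (3) and part 2, this proves (b). $\square$

A simulated run can be made legal by answering with the true means from the first inaccurate answer onward. It is unchanged whenever all simulated answers are accurate.

*Proof of Theorem 3.* For the upper bound, take an optimal partition in (2) and treat its intervals $I=[a,b]$ in order. Suppose $v_a$ is known. For each node $u$ at level $b+1$, let $f_u$ indicate that visible pointers lead from $v_a$ to $u$. Each pointer is read from the first example of the tuple that shows it.

These indicators have disjoint supports, so their VC dimension is 1. The mean of $f_u$ is $\gamma(I)$ if $u=v_{b+1}$ and $0$ otherwise. At size $m'=5/\gamma(I)$, the answer for $v_{b+1}$ is at least $(4-\sqrt5)/m'>1/m'$, and every other answer is at most $1/m'$. This identifies $v_{b+1}$. After the last interval, output $x\mapsto\xi_{v_{k+1}}$.

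For the lower bound, restrict to parameters with $\theta_v(g)=0$ for $g\ne e$. Let the context consist of $q$ independent sets $L$ and $q$ independent uniform labels. Let $\omega_v$ list the $q$ poses or signs at $v$. Let $\psi$ be $2^q$ times the indicator that the labels equal the signs at $v_{k+1}$. Then (A1)–(A3) hold with $\kappa=2^{-q}$ and $\beta=2^q$.

Let $\hat f$ be the output of the simulated run, and let $J$ be the last digit of the pointer of $v_k$. With probability at least $0.98\cdot\frac12$, this digit lies in $U$ and an independent test example has $g_{v_k}\ne e$. On that event, condition on $\mathcal H$, the other entries, and the test example's poses and available levels.

Now $\hat f$ is a fixed function of the signs, and the uniform digit $J$ selects one of $N$ distinct signs as the label. By Bessel's inequality, the average correlation of $\hat f$ with these signs is at most $N^{-1/2}\le0.02$. The expected error is therefore at least $0.98\cdot\frac12\cdot0.49>0.24$. Making the run legal lowers it by at most $0.02$. $\square$

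When levels are not available together, the theorem gives unbounded separations.

**Corollary 7.** *For all $q,r\ge1$ there is a statistical model with the following properties. It is learned with risk $0$ by $r+1$ steps of arity $q$, and also by one step of arity $q+1$, each of finite size and VC dimension 1. Every $r$-step learner of arity $q$ has risk greater than $1/5$, whatever its finite capacity and total size.*

*Proof.* Take $k=qr+1$, $h=r+2$ and $G_i=\mathbb Z_2$. Let $L$ be a uniformly random residue class of levels modulo $q+1$. At arity $q$, we have $\gamma(I)>0$ exactly when $|I|\le q$, so $\Gamma_{r+1}<\infty=\Gamma_r$. At arity $q+1$, we have $\Gamma_1<\infty$.

Take the union of the models $\mathcal P_N$ over all $N$, on disjoint domains. The upper bounds persist, since the union of the first-step classes still has disjoint supports. For the lower bound, choose $N$ large in terms of the learner's capacity and size. $\square$

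For $q=1$, each of the $r+1$ steps has size 20.

In the other direction, for VC classes a superpolynomial advantage requires that no reference measure dominate the model by a moderate factor.

**Proposition 8.** *Suppose $p\le\Lambda\mu$ for all $p\in\mathcal P$, where $\mu$ is a probability measure and $\Lambda\ge2$. Consider a learner of arity 1 and total size $m$ that uses indicator classes of VC dimension at most $V\ge1$. It can be replaced, with no increase in risk, by a one-step learner of size $O(m^2)$ and capacity $O(Vm^2\log^2(\Lambda m))$.*

The proof is in Appendix A. A model with a single marginal has $\Lambda=2$, so the advantage has to come from structure in the marginals.

## 4 Applications and conclusion

**Group-invariant features** Make every level available and take $q=1$ and $h=k+1$. Then $1/\gamma(I)=\prod_{i\in I}|G_i|$, and Theorem 3 reads as follows.

**Corollary 9.** *Let $d\ge C$ and $\log N\ge Cd|G|^2\log^2(2k)$. For every $r\le k$, the least total size at which $r$ steps of capacity $d$ learn $\mathcal P_N$ with risk at most $1/5$ lies between $\Gamma_r/2$ and $5\Gamma_r$, where*
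$$\Gamma_r=\min\sum_I\prod_{i\in I}|G_i|$$
*and the minimum is over partitions of $[k]$ into at most $r$ intervals.*

In particular, $\Gamma_1=\prod_i|G_i|$ and $\Gamma_k=\sum_i|G_i|$. If the factors have equal order and $r$ divides $k$, then $\Gamma_r=r|G|^{1/r}$. No feature is supplied by an oracle, every step is charged, and the lower bound allows labels throughout.

**Clusters** Let $\mathcal K_n$ be the model of distributions on $\mathbb R^n\times Y$ with the following property. Two points of the support are at $\ell_\infty$ distance at most 1 if their labels agree, and at least 2 otherwise. Comparing distances to one stored labeled example gives a perfect classifier.

**Theorem 10.** *If $\log n\ge Cdm^3\log^2(2m)$, then every learner of arity 1, capacity $d$ and total size $m$ has risk at least $0.48$ on $\mathcal K_n$, however many steps it uses.*

*Proof.* There are at most $r=\lfloor m\rfloor$ steps. Take a tree with $k=1$ and $h=r+1$ whose root pointer is never visible, so that $\Gamma_r=\infty$. Give each leaf three entries in $\{-1,1\}$. Its pose selects one of them uniformly and replaces it by $0$. The observation is the resulting vector in $\{-1,0,1\}^{3N^h}$, padded with zeros. Then (A1)–(A3) hold with $\kappa=1/3$ and $\psi=1$.

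Let $T^+=T$, and obtain $T^-$ by negating the three entries at the leaf $v_2$. Define $p_T$ by drawing $y$ uniformly and then $x$ from $P_{T^y}$. Points with equal labels are within distance 1. Points with opposite labels share a visible coordinate at $v_2$, where they differ by 2. So $p_T\in\mathcal K_n$.

Replace each class of the learner by $\{f(\cdot,y):f\in\mathcal F,\ y\in Y\}$, which has capacity at most $4d$. Answer for $f$ with the average of the two resulting answers. The hypothesis on $n$ lets us choose $N$ large enough for Proposition 6.

On the event that $U$ contains the entries of $v_2$, property (a) shows that exchanging $T$ and $T^-$ preserves the joint law of the table and the run. By (b), there is therefore an event of probability at least $0.96$, invariant under this exchange, on which the answers are accurate for both $P_T$ and $P_{T^-}$. On it the run is legal for both $p_T$ and $p_{T^-}$.

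These two distributions differ by reversing the labels, so the errors of any classifier under them sum to 1. The expected error is at least $0.96/2$. $\square$

The norm matters here. For Euclidean distance, one step of constant capacity and size suffices: estimate the mean of $e^{-|x-u|^2}$ on each class, for all $u$.

The partial labelings that respect the two distance constraints form a class of VC dimension 1, since no pair of points can receive both equal and unequal labels. Any class of total functions that extends them would give a one-step learner of constant size. By Theorem 10 its VC dimension is $\Omega(\log n)$.

Taking the union over $n$ recovers a theorem of Alon et al. (2021): a partial concept class of VC dimension 1 need not have an extension of finite VC dimension. Their proof uses the strong refutation of the Alon–Saks–Seymour conjecture and gives a better bound in terms of domain size. The proof here is elementary and also covers adaptive steps.

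**Convex learning** Now an example is a convex 1-Lipschitz function $\ell$ on the Euclidean unit ball of $\mathbb R^n$, drawn from an arbitrary distribution. The learner outputs a point $w$ of the ball. Its error is $E\ell(w)-\min_{w'}E\ell(w')$.

**Theorem 11.** *Let $0<\epsilon\le1/30$. In every dimension, risk $\epsilon$ is attained by $O(1/\epsilon)$ steps, each of capacity 1 and size $O(1/\epsilon^2)$. Conversely, if $n\ge Cdm^2\epsilon^{-7}$, then every $r$-step learner of arity 1, capacity $d$, total size $m$ and risk at most $\epsilon$ satisfies*
$$r>\frac{\lfloor1/(30\epsilon)\rfloor}{\log_2(2m)}.$$

The proof is in Appendix B. Lower bounds of order $1/\epsilon$ on sequential depth are known when losses are accessed through gradient and proximal oracles (Woodworth et al., 2018). Here each statistic may inspect an entire loss function, and a step may contain infinitely many statistics.

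**Conclusion** For learners that rely on uniform convergence, the number of steps is a resource that additional data cannot always replace. In the group-invariant models it accounts for the passage from multiplicative to additive cost, and it is needed in high-dimensional convex learning as well. The cluster example shows that some easy problems do not factor into such steps at all.

Our lower bounds do not apply to learners that retain raw examples. Nor do they cover classes that converge uniformly only under the distributions of the model. Extending the hierarchy to those classes is a natural next question.

## Appendix

### A Merging steps in a dominated model

We prove Proposition 8 by the multiplicative weights argument of Hardt and Rothblum (2010). Fix the learner's coins and put $\tau=1/(4m)$. A class of VC dimension $V$ has $L^1$ covering numbers $(C/\delta)^{O(V)}$ at scale $\delta$ (Haussler, 1995). So each class that the learner names has a $\tau/\Lambda$-net in $L^1(\mu)$ of cardinality $(\Lambda m)^{O(V)}$. This is a $\tau$-net in $L^1(p)$ for every $p\in\mathcal P$.

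Suppose we have estimates $\alpha(f)$, accurate to $\tau$, for all net functions that arise. Maintain a distribution $\hat\mu$, initially $\mu$. While some $f$ in the current net has $|\alpha(f)-\hat\mu f|>2\tau$, multiply $\hat\mu$ by $e^{\pm\tau f}$, with the sign of the discrepancy, and normalize.

By Hoeffding's lemma, each update lowers $\mathrm{KL}(p\|\hat\mu)$ by at least $\tau^2-\tau^2/8$. The divergence starts at no more than $\log\Lambda$, so there are $O(m^2\log\Lambda)$ updates in total. When no discrepancy remains, answer for each function with the $\hat\mu$-mean of its net representative. The error is at most $4\tau=1/m$, so the answer is legal.

The run is determined by its list of updates, each specified by a step number, a net index and a sign. There are at most $m$ steps. Hence all net functions that can arise form a class of cardinality $\exp(O(Vm^2\log^2(\Lambda m)))$ that does not depend on $p$. The capacity of a finite class is at most of the order of the logarithm of its cardinality. One step of size $4/\tau^2$ on this class supplies all the estimates. $\square$

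### B Convex learning in detail

**Upper bound.** We combine smoothing with acceleration, implementing gradients by mean estimation as in Feldman, Guzmán and Vempala (2017). Let
$$\tilde\ell(w)=\min_{|w'|\le1}\Big(\ell(w')+\frac{|w-w'|^2}{2\epsilon}\Big).$$
On the ball, $\tilde\ell$ is convex and within $\epsilon/2$ of $\ell$. Its gradient has norm at most 1 and is $1/\epsilon$-Lipschitz.

For fixed $w$, the functions $\ell\mapsto(1+\langle u,\nabla\tilde\ell(w)\rangle)/2$ with $|u|\le1$ form a class of capacity 1. After a step of size $m'$, any vector consistent with the answer is within $O(m'^{-1/2})$ of $E\nabla\tilde\ell(w)$.

We use the following theorem of d'Aspremont (2008). For a convex function on the unit ball with $\lambda$-Lipschitz gradient, $r$ iterations of Nesterov's method with gradient errors at most $\delta$ give error $O(\lambda/r^2+\delta)$. Taking $r=O(1/\epsilon)$ and $m'=O(1/\epsilon^2)$ proves the claim.

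**Lower bound.** We place the difference chain of Nesterov (2004) on the tree, using nearly orthogonal directions as in Feldman (2016).

Let $k=\lfloor1/(30\epsilon)\rfloor$ and suppose $r\le k/\log_2(2m)$. Take $h=k+1$, let each pointer be visible independently with probability $1/2$, and set $\psi=1$. Then $\Gamma_r\ge2^{k/r}\ge2m$. So Proposition 6 applies for some $N\ge1600k$ with $\log N=O(dm^2\log^2(2k))$.

Put $\zeta=1/(100k^2)$ and $\rho=1/(2\sqrt k)$. Assign unit vectors $e_v$ to the non-root nodes so that $|\langle e_v,e_{v'}\rangle|\le\zeta$ for $v\ne v'$. Random sign vectors achieve this in dimension $O(\zeta^{-2}kh\log N)$, which is at most $n$. Write $w_v=\langle w,e_v\rangle$, with the convention $w_{\mathrm{root}}=\rho$. Let $v^+$ be the child to which $v$ points.

To an observation associate the loss
$$\ell(w)=\frac13\Big(\sum_{i=1}^k\ \max_{v\text{ visible at level }i}\ (w_v-w_{v^+})_+^2\Big)^{1/2},$$
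where an empty maximum is $0$. This is a maximum of affine functions $\frac13\sum_i\lambda_i(w_{u_i}-w_{u_i^+})$, with $\lambda_i\ge0$, $|\lambda|\le1$ and $u_i$ at level $i$. Their gradients have norm at most $\frac23\sqrt{1+k\zeta}<1$. So $\ell$ is convex and 1-Lipschitz.

The vector $w^*=\rho\sum_{i=2}^{k+1}e_{v_i}$ lies in the unit ball. The value $w^*_v$ is within $k\zeta\rho$ of $\rho$ on the path, and within $k\zeta\rho$ of $0$ off it. Hence
$$\ell(w^*)\le\tfrac13\sqrt k\cdot2k\zeta\rho=\frac1{300k}.$$

For arbitrary $w$, keep only the nodes of the path, apply Cauchy–Schwarz and telescope:
$$E\ell(w)\ge\frac1{6\sqrt k}\sum_{i=1}^k(w_{v_i}-w_{v_{i+1}})_+\ge\frac{\rho-w_{v_{k+1}}}{6\sqrt k}.$$
The error of $w$ is therefore at least $\frac1{24k}-\frac1{300k}$ unless $w_{v_{k+1}}>\rho/2$.

Suppose that $M\ge1$ leaves $u$ satisfy $w_u>\rho/2$. Summing these inequalities gives $M\rho/2\le\sqrt{M+M^2\zeta}$, so $M\le32k$.

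For the output of the simulated run, this set of leaves is $\mathcal H$-measurable. Fix one of them. If the last digit of its parent's pointer lies in $U$, then by (a) the path reaches that leaf with conditional probability at most $1/N$. By (b), with probability at least $0.98-32k/N\ge0.96$ the run is legal and $w_{v_{k+1}}\le\rho/2$. The risk is then at least
$$0.96\Big(\frac1{24k}-\frac1{300k}\Big)>\frac1{30k}\ge\epsilon.\qquad\square$$
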